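\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\true}{\mathbf{true}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newtheorem{observation}{Observation}

\begin{document}
\title{Lower Bounds for Verifying a Fixed Continuous-time Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A continuous-time Markov chain (CTMC) traces a curve of probability distributions, and the logic CLL of Guan and Yu describes this curve over bounded time. They proved CLL model checking decidable under Schanuel's conjecture, by isolating the real roots of polynomial-exponential functions. This paper bounds how efficient such algorithms can be when numbers are written in binary. We exhibit one explicit polynomial-exponential function for which it is NP-hard to decide whether a given interval contains a root. From it we obtain one CTMC for which CLL model checking is $\Theta_3^p$-hard, with the formula as the only input. The same hardness holds for five-state chains that are part of the input. We give matching upper bounds for robust instances, whose answer survives a given relative perturbation of the deviation from equilibrium. These can be decided in $\Theta_3^p$ for all chains, and in polynomial time for at most four states and a bounded number of phases. No conjecture is used.
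\end{abstract}

\section{Introduction}
\emph{Continuous-time Markov chains (CTMCs)} are a standard model of systems that move at random in real time. Their verification has mostly concerned the probabilities of sets of runs, as in continuous stochastic logic~\cite{aziz,baier}. A second view, developed for discrete time in~\cite{agrawal}, follows the distribution over the states as it evolves. Guan and Yu~\cite{guanyu} took this view for CTMCs and introduced \emph{continuous linear-time logic (CLL)}. Its characteristic construct is the \emph{multiphase timed until formula}
\[\Phi_0U^{\T_1}\Phi_1U^{\T_2}\cdots U^{\T_n}\Phi_n,\]
in which every interval $\T_k$ is bounded and the clock is reset after each phase.

Guan and Yu proved that CLL model checking is decidable under Schanuel's conjecture. Their main tool is an algorithm that isolates the real roots of a \emph{polynomial-exponential function (PEF)} in a bounded interval. They left complexity aside and named faster algorithms as the next step. Some hardness is already known: root and sign problems for PEFs are NP-hard when the number of exponential terms grows with the input~\cite{plaisted,bell}. This leaves room for a fast algorithm on small chains. It also leaves room for analyzing a chain once, at any cost, and then answering every query about it quickly. The discrete analogue is encouraging, because a zero of a linear recurrence of fixed order can be detected in an exponentially long range in randomized polynomial time~\cite{bacik}.

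In this paper we show that neither improvement is possible unless $\mathrm{P}=\mathrm{NP}$. Put $\psi_k(t)=\sqrt{k}\sin(t/\sqrt{k})$ for $k\in\{1,2,3,6\}$, and
\begin{align*}
X&=-\psi_1-\psi_2+\psi_3+\psi_6,& F_1&=\textstyle\sum_{k\in\{1,2,3,6\}}k\,(1-\cos(t/\sqrt{k})),\\
Y&=-\psi_1+\psi_2-\psi_3+\psi_6,& F_2&=tZ^5-Y^5,\\
Z&=-\psi_1+\psi_2+\psi_3-\psi_6,& F_3&=Y(X+Y)^2-Z(X-Y).
\end{align*}
Our example is the single PEF
\begin{equation}\label{eq:f}
f(t)=1-t^{2}F_1^{5}-t^{23}F_2^{22}-t^{1201}F_3^{2000}.
\end{equation}
Given a nondeterministic Boolean circuit, we compute in polynomial time an interval in which the roots of $f$ spell out the circuit's entire truth table. The function has no parameters, so the circuit is stored only in the position of the interval.

Each of the three subtracted terms has one task. The first is small only when the four oscillations are nearly in phase. Such times correspond to elements of the ring $\Z[\sqrt2,\sqrt3]$, and $X,Y,Z$ then read off three conjugates of the element. The second term confines the element to a coset of a rank-two sublattice, which is selected by the value of $t^{-1/5}$. The third confines it to a parabola. Finding lattice points on an arc of a parabola is NP-hard, by a theorem of Manders and Adleman~\cite{manders}.

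Time reset then raises the complexity above NP. An until operator has no way of its own to demand that a state formula hold for a minimum duration. With resets, however, a formula can check markers before and after a phase, and these markers force the phase to be long. This gives a universal quantifier beneath the existential one.

The contributions of this paper are the following. All numbers in inputs are written in binary.
\begin{itemize}
\item \emph{A fixed hard function.} Deciding whether $f$ has a root in a given interval is NP-hard (Theorem~\ref{thm:f} and Corollary~\ref{cor:iso}).
\item \emph{A fixed hard chain, and small hard chains.} CLL model checking is $\Theta_3^p$-hard for one fixed CTMC, and also for five-state CTMCs given in the input. Four until operators per multiphase formula suffice (Theorem~\ref{thm:main}).
\item \emph{Matching upper bounds for robust instances.} These can be decided in $\Theta_3^p$, and in polynomial time for at most four states and a bounded number of phases (Theorem~\ref{thm:upper}). Our hard instances are robust.
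\end{itemize}

\textbf{Organization of this paper.} Section~\ref{sec:pre} fixes notation. Section~\ref{sec:ctmc} realizes linear systems as CTMCs. Section~\ref{sec:display} explains how a set of integers is written along the time axis and states the result about $f$. Section~\ref{sec:cll} recalls CLL, and Section~\ref{sec:mc} gives the bounds for model checking. Related works and open questions come last. The longer proofs are in Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}
We write $\R^+$ for the nonnegative reals, and $\|\cdot\|$ for the maximum norm and the matrix norm it induces. Time intervals in inputs are bounded and have rational endpoints.

A PEF is a finite sum $\sum_k f_k(t)e^{\lambda_kt}$, where the $\lambda_k$ and the coefficients of the polynomials $f_k$ are algebraic. A \emph{root isolation} of a real-valued PEF in an interval is a list of disjoint rational intervals, each containing exactly one root, that covers all its roots there.

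The class $\Sigma_2^p$ is $\mathrm{NP}^{\mathrm{NP}}$. Its standard complete problem is the truth of sentences $\exists j\,\forall z\ C(j,z)=0$, where $C$ is a Boolean circuit. The class $\Theta_3^p$ consists of the problems solvable in polynomial time with one round of parallel queries to a $\Sigma_2^p$ oracle~\cite{wagner}. It contains $\Sigma_2^p$ and $\Pi_2^p$. A problem with a promise is in a class if some algorithm of that class is correct on all inputs that keep the promise. Reductions to such a problem must produce only inputs that keep it.

\section{Continuous-time Markov Chains as Linear Systems}\label{sec:ctmc}
\begin{definition}
A CTMC consists of a finite state set $S$ and a matrix $Q\in\Q^{S\times S}$ with nonnegative off-diagonal entries and zero column sums. For a rational initial distribution $\mu$, its \emph{execution path} is $t\mapsto\mu_t=e^{Qt}\mu$. We write $\mu_\infty=\lim_{t\to\infty}\mu_t$.
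\end{definition}

The deviation $\mu_t-\mu_\infty$ can follow any rational linear system, up to a damping factor. Embeddings of this kind are well known; see~\cite{akshay} for discrete time and~\cite{majumdar} for continuous time. We need one that adds a single state.

\begin{lemma}\label{lem:embed}
Given $G\in\Q^{n\times n}$ and $v\in\Q^n$, one can compute in polynomial time an irreducible CTMC with states $s_1,\dots,s_{n+1}$, an initial distribution $\mu$, and rationals $\alpha,\beta>0$ such that $\mu_\infty$ is uniform and
\[\mu_t(s_i)=\frac1{n+1}+\alpha e^{-\beta t}(e^{Gt}v)_i\qquad(1\le i\le n).\]
\end{lemma}

\section{Displaying Sets in Time}\label{sec:display}
Let $N=2^k$ with $k\ge1$. A circuit $C(j,z)$, whose first input is a $k$-bit integer $j$, \emph{describes} the set $A=\{0\le j<N:\exists z\ C(j,z)=1\}$.

\begin{definition}\label{def:display}
Let $a\ge L>0$ be rational. The \emph{window} of $(a,L)$ is the interval $[a-L/2,\ a+(N-1/2)L]$. A set $\E\subseteq\R^+$ \emph{displays} $A$ at $(a,L)$ if
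\begin{itemize}
\item every point of $\E$ in the window is within $L/10$ of $a+jL$ for some $j\in A$;
\item for every $j\in A$, the set $\E$ contains an interval of positive length that lies within $L/10$ of $a+jL$.
\end{itemize}
\end{definition}

Both of our constructions first write $A$ into the solutions of a quadratic congruence. The following lemma adapts the reduction of Manders and Adleman~\cite{manders} so that it preserves the positions of all elements of $A$.

\begin{lemma}\label{lem:cong}
From a circuit describing $A$, one can compute in polynomial time positive integers $B,h,w_0$ and a rational $\ell\ge100$, with $h$ odd, $w_0\ge2$ and
\[h\le B/1000,\qquad h^2\le \ell B/1000,\qquad (w_0+N)\ell\le B/1000,\]
such that the set
\[\Xi=\{x\in\Z:\ |x|\le B/2,\ x(x-h)\equiv0 \pmod B\}\]
has the following properties. It is contained in $[0,h]$. Each of its elements is within $\ell/100$ of an integer multiple of $\ell$. For $0\le j<N$, it has an element within $\ell/100$ of $(w_0+j)\ell$ if and only if $j\in A$.
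\end{lemma}

\begin{example}
The mechanism is visible in small numbers, if we ignore the size conditions. Take $B=4\cdot9\cdot25=900$ and $h=225+100+36=361$. The solutions of $x(x-h)\equiv0$ modulo $B$ are $0,36,100,136,225,261,325,361$. These are the subset sums of $\{36,100,225\}$.
\end{example}

The central result of the paper is that the function $f$ contains all these solution sets, at places that can be found efficiently.

\begin{theorem}\label{thm:f}
Let $f$ be the PEF in Eq.~(\ref{eq:f}). From a circuit describing $A$, one can compute in polynomial time a pair $(a,L)$ at which both $\{t\in\R^+:f(t)\ge1/2\}$ and $\{t\in\R^+:f(t)\ge-1\}$ display $A$.
\end{theorem}

\begin{corollary}\label{cor:iso}
It is NP-hard to decide whether $f$ has a root in an interval with given binary endpoints. Unless $\mathrm{P}=\mathrm{NP}$, no algorithm computes root isolations of $f$ in time polynomial in the combined length of its input and output.
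\end{corollary}
\begin{proof}
If $A=\emptyset$, then $f<-1$ throughout the window. Otherwise $f<-1$ at the ends of the window and $f\ge1/2$ somewhere inside it. This reduces circuit satisfiability to the existence of a root. An isolation algorithm as described would halt in polynomial time whenever there is no root, so running it with a time limit would decide satisfiability.\qed
\end{proof}

Schanuel's conjecture enters~\cite{guanyu,chonev} through tangential and coinciding roots. The gap between $-1$ and $1/2$ shows that the present difficulty is a separate one.

\section{Continuous Linear-time Logic}\label{sec:cll}
We recall CLL from~\cite{guanyu}. An \emph{atomic proposition} $\pair{s}{I}$ consists of a state $s$ and an interval $I\subseteq[0,1]$ with rational endpoints. It holds at time $t$ if $\mu_t(s)\in I$. \emph{State formulas} are Boolean combinations of atomic propositions and $\true$. \emph{Path formulas} are Boolean combinations of multiphase formulas $\Phi_0U^{\T_1}\Phi_1\cdots U^{\T_n}\Phi_n$, where the $\Phi_k$ are state formulas.

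Such a multiphase formula holds if there are times $0=t_0,t_1,\dots,t_n$ such that
\begin{itemize}
\item[(1)] $t_k-t_{k-1}\in\T_k$ for $1\le k\le n$;
\item[(2)] $\Phi_{k-1}$ holds throughout $(t_{k-1}+\T_k)\cap[0,t_k)$ for $1\le k\le n$;
\item[(3)] $\Phi_n$ holds at $t_n$.
\end{itemize}
We call $n$ its number of \emph{phases} and write $\Diamond^{\T}\Phi$ for $\true\,U^{\T}\Phi$.

The next definition sets aside the instances whose answer depends on exact comparisons of transcendental numbers.

\begin{definition}
For $\delta>0$, a \emph{$\delta$-perturbation} of the execution path is any function $\nu:\R^+\to[0,1]^S$, continuous or not, with
\[\|\nu(t)-\mu_t\|\le\delta\,\|\mu_t-\mu_\infty\|\qquad\text{for all }t.\]
Formulas are interpreted on $\nu$ by the clauses above. An instance is \emph{$\delta$-robust} if its formula has the same truth value on all $\delta$-perturbations.
\end{definition}

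\section{The Complexity of CLL Model Checking}\label{sec:mc}
\begin{problem}[CLL model checking]\label{prob:mc}
Given a CTMC, an initial distribution and a path formula $\vp$, decide whether the execution path satisfies $\vp$. In the \emph{robust version}, a rational $\delta\in(0,1)$ is also given, and the instance is promised to be $\delta$-robust. All numbers are written in binary.
\end{problem}

\begin{theorem}\label{thm:main}
Consider either of the following settings.
\begin{itemize}
\item[(a)] The CTMC, its initial distribution and an atomic proposition $E$ are the fixed ones of Lemma~\ref{lem:fixed} below.
\item[(b)] A five-state CTMC and its initial distribution are part of the input, and $E=\bigwedge_{i=1}^4\pair{s_i}{[1/5,1]}$.
\end{itemize}
Then Problem~\ref{prob:mc} and its robust version are NP-hard for formulas $\Diamond^{\T}E$. They are $\Sigma_2^p$-hard for formulas
\begin{equation}\label{eq:shape}
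\true\,U^{\T_1}E\,U^{\T_2}\neg E\,U^{\T_3}\true\,U^{\T_4}E,
\end{equation}
and $\Theta_3^p$-hard for Boolean combinations of formulas of this form.
\end{theorem}

The proof rests on two ways of producing displays. The first applies Lemma~\ref{lem:embed} to the function $f$.

\begin{lemma}\label{lem:fixed}
There are an irreducible CTMC, an initial distribution and an atomic proposition $E$ with the following property. From a circuit describing $A$, one can compute in polynomial time $(a,L)$ and $\delta$ such that, on every $\delta$-perturbation, the set of times at which $E$ holds displays $A$ at $(a,L)$.
\end{lemma}

The second uses two oscillations. The crossing times of a slow one drift quadratically, and a fast one measures the drift.

\begin{lemma}\label{lem:five}
Let $E=\bigwedge_{i=1}^4\pair{s_i}{[1/5,1]}$. From a circuit describing $A$, one can compute in polynomial time an irreducible five-state CTMC, an initial distribution, $(a,L)$ and $\delta$ such that, on every $\delta$-perturbation, the set of times at which $E$ holds displays $A$ at $(a,L)$.
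\end{lemma}

We can now prove Theorem~\ref{thm:main}.

\begin{proof}
We use only Definition~\ref{def:display}. The argument therefore applies to every $\delta$-perturbation in Lemma~\ref{lem:fixed} or~\ref{lem:five}, and all instances produced are robust.

If $\T$ is the window, then $\Diamond^{\T}E$ holds exactly when $A\ne\emptyset$. This gives NP-hardness.

Next let $\chi$ be a sentence $\exists j\,\forall z\ C(j,z)=0$, where $0\le j<J$. Put $D=4J$. Let $A\subseteq[0,3D)$ consist of
\begin{itemize}
\item the \emph{start markers} $4j$, for all $j<J$;
\item the \emph{obstacles} $D+4j+1$, for those $j<J$ with $\exists z\ C(j,z)=1$;
\item the \emph{end markers} $2D+4j+2$, for all $j<J$.
\end{itemize}
A circuit describing $A$ is computable in polynomial time. Display $A$ at $(a,L)$, and take the formula~(\ref{eq:shape}) with
\begin{align*}
\T_1&=[a-L/2,\ a+(D-1)L],&\T_2&=(0,L/10],\\
\T_3&=[DL,(D+3)L],&\T_4&=[DL,DL].
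\end{align*}
We claim that it holds if and only if $\chi$ is true. To check this, measure time from $a$ in units of $L$.

Suppose that $t_1,\dots,t_4$ witness the formula. Then $E$ holds on the nonempty interval $(t_1,t_2)\subseteq[-0.5,D-0.9]$, so $|t_2-4j|\le0.1$ for some $j<J$. Hence
\[2D+4j-0.1\le t_4\le 2D+4j+3.1.\]
Since $E$ holds at $t_4$, this time is within $0.1$ of the end marker $2D+4j+2$. So $t_3\ge D+4j+1.9$, and $\neg E$ holds throughout $[D+4j+0.1,\ D+4j+1.9)$. The obstacle $D+4j+1$ is therefore absent, and $j$ witnesses $\chi$.

Conversely, let $j$ witness $\chi$. Choose $t_1<t_2\le t_1+0.1$ in an interval near $4j$ on which $E$ holds. Choose $t_4$ near $2D+4j+2$ at which $E$ holds, and put $t_3=t_4-D$. Then $t_3-t_2\in[D+1.8,D+2.2]$. None of $D+4j$, $D+4j+1$ and $D+4j+2$ belongs to $A$, so $\neg E$ holds on $[t_2+D,t_3)$. This proves the claim and $\Sigma_2^p$-hardness.

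Several sentences can share one display. Pad them to a common $J$, translate the $i$-th set by $3Di$, and translate the $i$-th interval $\T_1$ by $3DiL$. Each formula inspects only its own block. Thus we can express any Boolean formula built from such sentences.

Evaluating these Boolean formulas is $\Theta_3^p$-hard by the usual counting argument~\cite{wagner,busshay}, which we recall. Suppose that a machine asks $r$ parallel $\Sigma_2^p$ queries. Let $\chi_i$ say that at least $i$ queries are true. Let $\chi_i'$ say that there is a set of $i$ true queries such that the machine accepts when exactly these are answered positively. Both are $\Sigma_2^p$ statements, and the machine accepts if and only if $\bigvee_{i=0}^r(\chi_i'\land\neg\chi_{i+1})$.\qed
\end{proof}

For the robust version, these bounds are attained.

\begin{theorem}\label{thm:upper}
The robust version of Problem~\ref{prob:mc} satisfies the following bounds.
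\begin{itemize}
\item[(a)] It is in $\Theta_3^p$. It is in $\Sigma_2^p$ for single multiphase formulas, and in NP for formulas $\Diamond^{\T}\Phi$.
\item[(b)] For each fixed $n$, it is solvable in polynomial time for chains with at most four states and formulas whose multiphase subformulas have at most $n$ phases.
\end{itemize}
\end{theorem}

So robust CLL model checking is $\Theta_3^p$-complete, and one chain already has the complexity of the whole problem. For any fixed bound $n\ge4$ on the number of phases, the robust problem jumps from P to $\Theta_3^p$-complete between four and five states. Five is also the size of the running example in~\cite{guanyu}.

\section{Related Works}
Chonev, Ouaknine and Worrell~\cite{chonev} proved that the existence of a root of a PEF in a bounded interval, the Bounded Continuous Skolem Problem, is decidable under Schanuel's conjecture. Guan and Yu~\cite{guanyu} extended this to root isolation and to CLL. Neither paper bounds the running time.

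The closest lower bounds known to us are two NP-hardness results. Plaisted~\cite{plaisted} showed that it is NP-hard to decide whether a sparse polynomial has a root on the unit circle, which is a bounded root problem for a trigonometric PEF. Bell, Delvenne, Jungers and Blondel~\cite{bell} proved hardness of the nonnegativity problem over unbounded time. In both, the instance is written into the function, whose number of terms grows. To our knowledge, no earlier hardness result concerns a single PEF, and none places CLL above NP and coNP.

In discrete time, Bacik, Ouaknine and Worrell~\cite{bacik} put the Bounded Skolem Problem of each fixed order in coRP. By Corollary~\ref{cor:iso}, the continuous counterpart of their theorem would imply $\mathrm{NP}\subseteq\mathrm{coRP}$, even for one function. Karimov, Nieuwveld and Ouaknine~\cite{rich} showed that certain fixed linear recurrence sequences simulate counter machines, so that the associated first-order theories are undecidable. Theorem~\ref{thm:f} also finds arbitrary patterns in a fixed object. Here the patterns are exponentially long and must be located in polynomial time.

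Several ingredients come from earlier work. The passage from subset sums to a quadratic congruence is due to Manders and Adleman~\cite{manders}. Gaps among subset sums were shown to be $\Sigma_2^p$-hard to detect by Eggermont and Woeginger~\cite{eggermont}. Weighting trigonometric terms by powers of $t$ to test Diophantine approximations is the device of the hardness argument in~\cite{chonev}. The new steps are the selection of an arbitrary congruence by the position of an interval, and the use of time reset to enforce the duration of a phase.

\section{Conclusion}
We have shown that root isolation is hard for one explicit PEF, and that CLL model checking is hard for one CTMC and for five-state CTMCs. For robust instances we determined the complexity exactly. A proof of Schanuel's conjecture would affect none of these bounds.

The hard instances have a particular form. Their thresholds equal the equilibrium probabilities, their horizons are exponential in the input length, and the deviations being tested are extremely small. They give no lower bound for checking with an absolute tolerance. The fixed chain is also very large, and we made no attempt to reduce it. We leave open the least size of a fixed hard chain, the four-state case with unboundedly many phases, and any complexity upper bound without the robustness promise.

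\begin{thebibliography}{99}
\bibitem{aziz} A. Aziz, K. Sanwal, V. Singhal, R. Brayton. Model-checking continuous-time Markov chains. ACM Trans. Comput. Log. 1(1), 2000.
\bibitem{baier} C. Baier, B. Haverkort, H. Hermanns, J.-P. Katoen. Model-checking algorithms for continuous-time Markov chains. IEEE Trans. Softw. Eng. 29(6), 2003.
\bibitem{agrawal} M. Agrawal, S. Akshay, B. Genest, P. S. Thiagarajan. Approximate verification of the symbolic dynamics of Markov chains. J. ACM 62(1), 2015.
\bibitem{guanyu} J. Guan, N. Yu. A probabilistic logic for verifying continuous-time Markov chains. TACAS 2022. arXiv:2004.08059.
\bibitem{plaisted} D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. Theor. Comput. Sci. 31, 1984.
\bibitem{bell} P. C. Bell, J.-C. Delvenne, R. M. Jungers, V. D. Blondel. The continuous Skolem-Pisot problem. Theor. Comput. Sci. 411, 2010. arXiv:0809.2189.
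\bibitem{bacik} P. Bacik, J. Ouaknine, J. Worrell. On the complexity of the Skolem Problem at low orders. arXiv:2507.11234.
\bibitem{manders} K. L. Manders, L. Adleman. NP-complete decision problems for binary quadratics. J. Comput. Syst. Sci. 16(2), 1978.
\bibitem{wagner} K. W. Wagner. Bounded query classes. SIAM J. Comput. 19(5), 1990.
\bibitem{akshay} S. Akshay, T. Antonopoulos, J. Ouaknine, J. Worrell. Reachability problems for Markov chains. Inf. Process. Lett. 115(2), 2015.
\bibitem{majumdar} R. Majumdar, M. Salamati, S. Soudjani. On decidability of time-bounded reachability in CTMDPs. ICALP 2020.
\bibitem{chonev} V. Chonev, J. Ouaknine, J. Worrell. On the Skolem Problem for continuous linear dynamical systems. ICALP 2016. arXiv:1506.00695.
\bibitem{busshay} S. R. Buss, L. Hay. On truth-table reducibility to SAT. Inf. Comput. 91(1), 1991.
\bibitem{rich} T. Karimov, J. Nieuwveld, J. Ouaknine. Rich sequences and decidability of arithmetic theories. arXiv:2609.20415.
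\bibitem{eggermont} C. E. J. Eggermont, G. J. Woeginger. Motion planning with pulley, rope, and baskets. Theory Comput. Syst. 53(4), 2013.
\bibitem{vanloan} C. Van Loan. The sensitivity of the matrix exponential. SIAM J. Numer. Anal. 14(6), 1977.
\bibitem{bpr} S. Basu, R. Pollack, M.-F. Roy. Algorithms in Real Algebraic Geometry. 2nd edn., Springer, 2006.
\end{thebibliography}

\appendix
\section{Appendices: Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:embed}}
\begin{proof}
Let $\Pi$ be the square matrix of size $n+1$ with all entries $1/(n+1)$. Let $J$ be the $n\times n$ identity matrix with an extra row $(-1,\dots,-1)$, and let $P$ consist of the first $n$ rows of $I-\Pi$. Then $\Pi J=0$, $PJ=I$ and $P\mathbf 1=0$. Put
\[Q=JGP-\beta(I-\Pi),\qquad \mu=\tfrac1{n+1}\mathbf 1+\alpha Jv.\]
Choose $\beta>(n+1)\|JGP\|$, and $\alpha>0$ small enough that $\mu\ge0$. The off-diagonal entries of $Q$ are positive and its columns sum to zero. Moreover $Q\mathbf 1=0$ and $QJ=J(G-\beta I)$. Hence $\mu_\infty$ is uniform and $\mu_t=\mu_\infty+\alpha e^{-\beta t}Je^{Gt}v$.\qed
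\end{proof}

\subsection{Proof of Lemma~\ref{lem:cong}}
\begin{proof}
Write the circuit with NAND gates, with a $0/1$ variable for each input and each gate. A gate with inputs $v,v'$ and output $v''$ is computed correctly exactly when $v+v'+2v''+s=3$ for some value of a new variable $s\in\{0,1\}$. Add an equation saying that the output of the circuit is $1$. Number the equations as $\Lambda_r=d_r$ for $r=0,1,\dots$; each left side takes values in $\{0,\dots,5\}$.

Expand $j+N\sum_r6^r\Lambda_r$ as a linear form in all $m$ variables, with $j$ written in terms of its bits. Let $w_1,\dots,w_m\ge0$ be its coefficients, and put $w_0=N\sum_r6^rd_r\ge2$. By uniqueness of digits, for $0\le j<N$ the number $w_0+j$ is a subset sum of $w_1,\dots,w_m$ if and only if $j\in A$.

Put $W=N+\sum_{i=0}^mw_i$ and $M=1000W^2$. Let $p_i$ be the $i$-th prime, and let $q_i$ be its least power that is at least $100mM$. Choose $c_i\in\{\lfloor q_iw_i/M\rfloor,\lfloor q_iw_i/M\rfloor+1\}$ not divisible by $p_i$. Define
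\[B=\prod_{i=1}^m q_i,\qquad \ell=B/M,\qquad h_i=c_iB/q_i,\qquad h=\sum_{i=1}^m h_i.\]
These numbers are computable in polynomial time, $\ell\ge100$, and
\begin{equation}\label{eq:hi}
|h_i-\ell w_i|\le B/q_i\le\ell/(100m).
\end{equation}
Both $h$ and $(w_0+N)\ell$ are at most $\ell W=B/(1000W)$. This gives the three stated inequalities.

Modulo $q_i$ we have $h_{i'}\equiv0$ for $i'\ne i$, and $h\equiv h_i$ is a unit. In particular $h$ is odd. Since $p_i$ cannot divide both $x$ and $x-h$, the congruence $x(x-h)\equiv0$ holds modulo $q_i$ exactly when $x\equiv0$ or $x\equiv h_i$. By the Chinese remainder theorem, its solutions modulo $B$ are the subset sums of the $h_i$. These lie in $[0,h]$, so they form $\Xi$. The remaining claims follow from~(\ref{eq:hi}).\qed
\end{proof}

\subsection{From Congruences to Displays}
In the next three proofs, $B,h,w_0,\ell$ and $\Xi$ are those of Lemma~\ref{lem:cong}. We put $R=B^{C_0}$ for a sufficiently large absolute integer constant $C_0$. Constants in $O(\cdot)$ and $\asymp$ are absolute. The notation $O^*(\cdot)$ may also hide a fixed power of $B$. None of these depends on $C_0$. Hence each of the finitely many quantities of size $O^*(R^{-\eta})$ below, with $\eta>0$ fixed, can be made as small as required. All numbers have polynomially many bits, and real numbers are needed only to polynomially many bits.

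\begin{observation}\label{obs}
Let $b\ge0$ and $c\ge1$ be reals that can be approximated in polynomial time. One can compute a pair $(a,L)$ at which $A$ is displayed by every $\E\subseteq\R^+$ with the following two properties.
\begin{itemize}
\item[(i)] Each $t\in\E$ with $|t-b|\le cB/100$ is within $c\ell/50$ of $b+cx$ for some $x\in\Xi$.
\item[(ii)] For each $x\in\Xi$, the set $\E$ contains an interval of positive length within $c\ell/50$ of $b+cx$.
\end{itemize}
\end{observation}
Indeed, choose rationals with $|a-b-c\ell w_0|\le c\ell/200$ and $|L-c\ell|\le c\ell/(200N)$. Then $a+jL$ is within $c\ell/100$ of $b+c\ell(w_0+j)$ for all real $j\in[-1,N]$. The window therefore lies in $[b,b+cB/100]$. The errors from this approximation, from Lemma~\ref{lem:cong} and from (i) or (ii) add up to at most $c\ell/25<L/10$.

\subsection{Proof of Theorem~\ref{thm:f}}
We construct $b$ and $c$ such that $\{f\ge1/2\}$ has property (ii) and $\{f\ge-1\}$ has property (i). Since the first set is contained in the second, both sets then have both properties.

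\subsubsection{The Ring.}
Let $\mathcal O=\Z[\sqrt2,\sqrt3]$. For $\lambda\in\Q(\sqrt2,\sqrt3)$, let $\lambda^{(1)}=\lambda$. Let $\lambda^{(2)}$, $\lambda^{(3)}$ and $\lambda^{(4)}$ be the conjugates obtained by changing the sign of $\sqrt3$, of $\sqrt2$, and of both, respectively. These four maps embed $\mathcal O$ as a lattice in $\R^4$. The norm $\prod_j\lambda^{(j)}$ of a nonzero $\lambda\in\mathcal O$ is a nonzero integer.

Let $r_1,\dots,r_4>0$ have product $1$. We use two rounding procedures.
\begin{itemize}
\item[(R1)] One can compute a unit $\zeta\in\mathcal O$ with $\zeta^{(j)}>0$ and $\zeta^{(j)}\asymp r_j$ for all $j$.
\item[(R2)] Given $z\in\R^4$, one can compute $\lambda\in\mathcal O$ with $\lambda^{(j)}=z_j+O(r_j)$ for all $j$.
\end{itemize}
For (R1), note that the units $3+2\sqrt2$, $2+\sqrt3$ and $5+2\sqrt6$ have positive conjugates. The logarithms of these conjugates form nonzero multiples of $(1,1,-1,-1)$, $(1,-1,1,-1)$ and $(1,-1,-1,1)$. Express $(\log r_j)_j$ in these three logarithm vectors and round the coefficients to integers. For (R2), round $(z_j/\zeta^{(j)})_j$ to the lattice with error $O(1)$, and multiply by $\zeta$. In our applications $|\log r_j|$ and $\log(1+|z_j|)$ are polynomially bounded, so both procedures take polynomial time.

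For $t\in\R$ and $\lambda=\sum_k n_k\sqrt k\in\mathcal O$, with $k$ ranging over $\{1,2,3,6\}$, define the \emph{phase errors} $e_k=t-2\pi n_k\sqrt k$. Then
\begin{equation}\label{eq:had}
\begin{aligned}
4t-2\pi\lambda^{(1)}&=e_1+e_2+e_3+e_6,&\quad 2\pi\lambda^{(2)}&=-e_1-e_2+e_3+e_6,\\
2\pi\lambda^{(3)}&=-e_1+e_2-e_3+e_6,&2\pi\lambda^{(4)}&=-e_1+e_2+e_3-e_6.
\end{aligned}
\end{equation}
The four sign patterns are orthogonal, so the squares of the left sides sum to $4\sum_ke_k^2$. Since $\psi_k(t)=\psi_k(e_k)=e_k+O(|e_k|^3)$, we have
\begin{equation}\label{eq:xyz}
(X,Y,Z)=2\pi(\lambda^{(2)},\lambda^{(3)},\lambda^{(4)})+O(\max_k|e_k|^3).
\end{equation}
Also $F_1\le\frac12\sum_ke_k^2$. If $|e_k|\le\pi\sqrt k$ for all $k$, then $F_1\ge\frac2{\pi^2}\sum_ke_k^2$.

\subsubsection{The Sublattice.}
We shall place the parabola in a coset of $u\Z[\sqrt2]$ for the following $u$.

\begin{lemma}\label{lem:u}
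One can compute in polynomial time $u\in\mathcal O$ with positive conjugates such that, for $\theta=u^{(4)}/u^{(3)}$ and $\kappa=\theta/(\sqrt2B)$,
\begin{itemize}
\item[(U1)] $\theta\asymp R^{-360}$, and both $2\pi u^{(2)}$ and $2\pi u^{(3)}$ equal $\kappa(1+O(1/R))$;
\item[(U2)] $\prod_ju^{(j)}\asymp R^{16}$;
\item[(U3)] if $g\in\Q(\sqrt2)$ and $gu\in\mathcal O$, then $g\in\Z[\sqrt2]$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $v_2=v_3=R^{-360}/(2\sqrt2\pi B)$, $v_4=R^{-360}v_3$ and $v_1=R^{16}/(v_2v_3v_4)$. By (R1), take a unit $\zeta$ with $\zeta^{(j)}\asymp v_j/R^4$. Round to an element $\omega\in\mathcal O$ with
\[\omega^{(j)}=v_j/(R^3\zeta^{(j)})+O(1)\asymp R.\]
Write $\omega=\alpha+\beta\sqrt3$ with $\alpha,\beta\in\Z[\sqrt2]$. The two conjugates of $\alpha$ are $(\omega^{(1)}+\omega^{(2)})/2$ and $(\omega^{(3)}+\omega^{(4)})/2$. Their product is thus a positive integer of size $O(R^2)$. Let $m$ be the least multiple of this integer with $m\ge R^3$, and put
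\[u=\zeta\,(m\omega+\sqrt3)=\zeta\,\bigl(m\alpha+(m\beta+1)\sqrt3\bigr).\]
Then $u^{(j)}=v_j(1+O(1/R))$, which gives (U1) and (U2).

In $\Z[\sqrt2]$, the element $m\alpha$ divides $m^2$, and $(m\beta+1)(1-m\beta)\equiv1\pmod{m^2}$. So $m\alpha$ and $m\beta+1$ generate the unit ideal. Suppose that $g\in\Q(\sqrt2)$ and $gu\in\mathcal O$. Dividing by $\zeta$ shows that $gm\alpha$ and $g(m\beta+1)$ lie in $\Z[\sqrt2]$. Hence so does $g$.\qed
\end{proof}

\subsubsection{The Interval.}
Put $\gamma_0=-h/2+\sqrt2\,h^2/(4B)$. Apply (R2) with
\[(r_1,r_2,r_3,r_4)=(\theta^{-19/4},\theta^{5/4},\theta^{5/4},\theta^{9/4})\]
to obtain $\lambda_0\in\mathcal O$ with
\[\lambda_0^{(1)}=\tfrac2\pi\theta^{-5}+O(r_1),\qquad \lambda_0^{(j)}=(u\gamma_0)^{(j)}+O(r_j)\quad(j=2,3,4).\]
Let $b=\frac\pi2\lambda_0^{(1)}$ and $c=\frac\pi2u^{(1)}$. By (U1) and (U2), $c\asymp R^{16}B^3\theta^{-4}$. From now on we consider only times with $|t-b|\le cB/100$. For these,
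\begin{equation}\label{eq:t}
t\theta^5=1+O^*(\theta^{1/4}).
\end{equation}

For $\lambda\in\mathcal O$ put $g=(\lambda-\lambda_0)/u$ and $\gamma=g+\gamma_0$. Then
\begin{equation}\label{eq:lam}
\lambda^{(j)}=u^{(j)}\gamma^{(j)}+O(r_j)\qquad(j=2,3,4).
\end{equation}
Suppose that the phase errors of $(t,\lambda)$ are $O(\theta)$. Equations~(\ref{eq:had}), (\ref{eq:xyz}) and (\ref{eq:lam}), with the exact relation $u^{(4)}=\theta u^{(3)}$, give
\begin{equation}\label{eq:local}
\begin{aligned}
t&=b+cg^{(1)}+O(\theta),& X&=2\pi u^{(2)}\gamma^{(2)}+O(\theta^{5/4}),\\
Y&=2\pi u^{(3)}\gamma^{(3)}+O(\theta^{5/4}),&\quad Z/\theta&=2\pi u^{(3)}\gamma^{(4)}+O(\theta^{5/4}).
\end{aligned}
\end{equation}
Suppose further that $g=x+y\sqrt2$ for integers $x,y=O(B)$. Put $\tilde x=x-h/2$ and $\tilde y=y+h^2/(4B)$. Then $\gamma^{(1)}=\gamma^{(2)}=\tilde x+\tilde y\sqrt2$ and $\gamma^{(3)}=\gamma^{(4)}=\tilde x-\tilde y\sqrt2$. By (U1) and $\theta=\sqrt2B\kappa$,
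\begin{align}
F_3&=\kappa\gamma^{(3)}(2\kappa\tilde x)^2-\theta\kappa\gamma^{(3)}\cdot2\sqrt2\,\kappa\tilde y+O^*(\theta^3/R)\notag\\
&=4\kappa^3\gamma^{(3)}\bigl(x(x-h)-By\bigr)+O^*(\theta^3/R).\label{eq:F3}
\end{align}
Finally, if $x\in\Xi$ and $y=x(x-h)/B$, then $\sqrt2\,|y|\le\sqrt2\,h^2/(4B)\le\ell/1000$. The first equation of~(\ref{eq:local}) then yields
\begin{equation}\label{eq:pos}
|t-b-cx|\le c\ell/50.
\end{equation}

\subsubsection{Every Solution Gives a Peak.}
Let $x\in\Xi$, $y=x(x-h)/B$ and $\lambda=\lambda_0+u(x+y\sqrt2)$. Take any $t$ with $|4t-2\pi\lambda^{(1)}|\le\theta/2$. Such a $t$ satisfies $|t-b|\le cB/100$.

We have $|\tilde x|\le h/2$ and $\tilde y=\tilde x^2/B$, so $|\gamma^{(j)}|\le h\le B/1000$ for all $j$. By~(\ref{eq:lam}), $|2\pi\lambda^{(j)}|\le\theta/100$ for $j=2,3,4$. Hence $\sum_ke_k^2\le\theta^2/10$, and (\ref{eq:local})--(\ref{eq:pos}) apply. We bound the three terms of $f$ using~(\ref{eq:t}).
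\begin{itemize}
\item Since $F_1\le\theta^2/20$, we have $t^2F_1^5\le1/6$.
\item Since $\gamma^{(3)}=\gamma^{(4)}$, we have $t^{1/5}Z-Y=O^*(\theta^{5/4})$. Also $Y=O(\theta)$. So $F_2=O^*(\theta^{21/4})$ and $t^{23}F_2^{22}=O^*(\theta^{1/2})$.
\item By~(\ref{eq:F3}), $F_3=O^*(\theta^3/R)$. So $t^{1201}F_3^{2000}=O^*(\theta^{-5}R^{-2000})=O^*(R^{-200})$.
\end{itemize}
Therefore $f(t)\ge1/2$. Together with~(\ref{eq:pos}), this proves property (ii).

\subsubsection{Every Peak Comes from a Solution.}
Let $|t-b|\le cB/100$ and $f(t)\ge-1$. The three subtracted terms are nonnegative, so each is at most $2$. By~(\ref{eq:t}),
\begin{equation}\label{eq:three}
F_1=O(\theta^2),\qquad F_2=O(\theta^{115/22}),\qquad F_3=O(\theta^{3+1/400}).
\end{equation}

Choose $\lambda\in\mathcal O$ with $|e_k|\le\pi\sqrt k$ for all $k$. The first bound in~(\ref{eq:three}) gives $e_k=O(\theta)$. So (\ref{eq:local}) applies and $X,Y=O(\theta)$. It follows that
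\begin{equation}\label{eq:g}
|g^{(1)}|\le B/50,\qquad g^{(2)}=O(B),\qquad g^{(3)}=O(B).
\end{equation}

All reals $p,q$ satisfy $|p-q|^5\le16|p^5-q^5|$. The second bound in~(\ref{eq:three}) thus gives $t^{1/5}Z-Y=O(\theta^{23/22})$. In particular $t^{1/5}Z=O(\theta)$, and (\ref{eq:t}) gives $Z/\theta-Y=O^*(\theta^{23/22})$. As $\gamma_0^{(3)}=\gamma_0^{(4)}$, we obtain from~(\ref{eq:local}) that
\[g^{(3)}-g^{(4)}=O^*(\theta^{1/22})=O^*(R^{-180/11}).\]
Let a bar denote the automorphism that fixes $\sqrt2$ and changes the sign of $\sqrt3$. The element $(g-\bar g)u\bar u$ lies in $\mathcal O$, because $gu$ does. By (U2) and~(\ref{eq:g}), its norm is
\[(g^{(1)}-g^{(2)})^2(g^{(3)}-g^{(4)})^2\prod_j(u^{(j)})^2=O^*(R^{32-360/11})=O^*(R^{-8/11}).\]
This integer must be zero. So $g=\bar g$, that is, $g\in\Q(\sqrt2)$. By (U3) and~(\ref{eq:g}), $g=x+y\sqrt2$ with integers $x,y=O(B)$.

Since $h$ is odd, $\tilde x\ne0$. Hence $4B\gamma$ is a nonzero element of $\Z[\sqrt2]$, and $|\gamma^{(1)}\gamma^{(3)}|\ge1/(16B^2)$. This gives $1/|\gamma^{(3)}|=O^*(1)$. Now (\ref{eq:F3}) and the third bound in~(\ref{eq:three}) yield
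\[x(x-h)-By=O^*(\theta^{1/400}+1/R)=O^*(R^{-9/10}).\]
This integer is zero too, so $x$ solves the congruence.

It remains to exclude solutions outside $\Xi$. Every solution lies in $[0,h]+B\Z$. If $x\notin\Xi$, then $|x|$ and $|x-h|$ are both at least $0.999B$, and
\[|g^{(1)}|=|x|\cdot|1+\sqrt2(x-h)/B|\ge0.4B.\]
This contradicts~(\ref{eq:g}). So $x\in\Xi$, and (\ref{eq:pos}) proves property (i). Observation~\ref{obs} completes the proof of Theorem~\ref{thm:f}.\qed

\subsection{Proof of Lemma~\ref{lem:fixed}}
\begin{proof}
The function $f$ is a polynomial with rational coefficients in $t$, the $\psi_k$ and the $\psi_k'$. Let $D$ be its total degree. Since $\psi_k''=-\psi_k/k$, the functions given by such polynomials of degree at most $D$ form a finite-dimensional $\Q$-vector space closed under differentiation. They take rational values at $0$ and are $O((1+t)^D)$ on $\R^+$.

Choose a basis $f_1=f,f_2,\dots,f_n$ of this space. Then $(f_i(t))_i=e^{Gt}v$ for rational $G$ and $v$. Apply Lemma~\ref{lem:embed}, and let $E=\pair{s_1}{[1/(n+1),1]}$. None of this depends on the circuit.

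Every $\delta$-perturbation $\nu$ satisfies
\[\alpha^{-1}e^{\beta t}\bigl(\nu(t)(s_1)-\tfrac1{n+1}\bigr)=f(t)+O(\delta(1+t)^D).\]
Take $(a,L)$ from Theorem~\ref{thm:f}. A $\delta$ with polynomially many bits makes the error at most $1/4$ on the window. There, the set on which $E$ holds lies between $\{f\ge1/2\}$ and $\{f\ge-1\}$. So it displays $A$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:five}}
\begin{proof}
Put $\eps=1/R$. Choose an integer $q=R^3/(\pi B)+O(1)$, and define the rational number $\Omega$ by $\Omega(1+\eps^2)=q-h/B$. Then $\pi\Omega\eps^3=1/B+O(\eps^2)$. The functions
\[z_1=e^{\eps t}\cos\Omega t,\qquad z_2=e^{\eps t}\sin\Omega t,\qquad z_3=\cos t,\qquad z_4=\sin t\]
solve a rational linear system with rational initial values. Put $V=z_4-\eps(z_1-z_3)$. The four functions
\begin{equation}\label{eq:forms}
\eps^2z_1+z_2,\qquad\eps^2z_1-z_2,\qquad\eps^3z_3+V,\qquad\eps^3z_3-V
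\end{equation}
arise by an invertible rational change of coordinates. Apply Lemma~\ref{lem:embed} to them, and put $\delta=\eps^5$.

For $0\le t\le B$ the functions~(\ref{eq:forms}) are $O(1)$. So at these times, on every $\delta$-perturbation, $E$ holds if all four are at least $\eps^4$, and only if all four are at least $-\eps^4$. We verify Observation~\ref{obs} with $b=0$ and $c=2\pi$.

We first expand $V$. Suppose that $0\le t\le B$ and that, for integers $n$ and $x$,
\begin{equation}\label{eq:near}
\Omega t=2\pi n+O(\eps^2),\qquad t=2\pi x+O^*(\eps^2).
\end{equation}
Then $z_1-z_3=2\pi\eps x+2\pi^2\eps^2x^2+O^*(\eps^3)$ and $z_4=2\pi n/\Omega-2\pi x+O^*(\eps^5)$. Therefore
\begin{align}
V&=\frac{2\pi}{\Omega}\bigl(n-\Omega(1+\eps^2)x-\pi\Omega\eps^3x^2\bigr)+O^*(\eps^4)\notag\\
&=\frac{2\pi}{\Omega B}\bigl(B(n-qx)-x(x-h)\bigr)+O^*(\eps^4),\label{eq:V}
\end{align}
where $2\pi/(\Omega B)\ge10\eps^3$.

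For property (i), let $E$ hold at a time $t\le2\pi B/100$. Then
\[|z_2|\le\eps^2z_1+\eps^4,\qquad |V|\le\eps^3z_3+\eps^4.\]
The first inequality gives $\sin\Omega t=O(\eps^2)$ and $z_1\ge-\eps^2$. So $\Omega t=2\pi n+O(\eps^2)$ for an integer $n$. The second gives $\sin t=O(\eps)$ and $\cos t\ge-\eps$. So $t=2\pi x+O(\eps)$ for an integer $x\in[0,B/2]$. Now $z_1-z_3=O^*(\eps)$, and the second inequality improves to $\sin t=O^*(\eps^2)$. Thus (\ref{eq:near}) holds. Since $|V|\le2\eps^3$, the integer in parentheses in~(\ref{eq:V}) is zero. Hence $x\in\Xi$.

For property (ii), let $x\in\Xi$ and put
\[n=qx+x(x-h)/B=\Omega(1+\eps^2)x+x^2/B.\]
This is a nonnegative integer. Every $t$ with $0\le\Omega t-2\pi n\le\eps^3$ satisfies~(\ref{eq:near}). At these times $V=O^*(\eps^4)$, $z_2=O(\eps^3)$ and $z_1,z_3\ge1/2$. So all four functions~(\ref{eq:forms}) exceed $\eps^4$, and $E$ holds.\qed
\end{proof}

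\subsection{Proof of Theorem~\ref{thm:upper}}
By the promise, we may choose one convenient $\delta$-perturbation and evaluate $\vp$ exactly on it. Let $T\ge1$ exceed the sum of all time constants in $\vp$. Only times in $[0,T]$ matter. Coordinates that leave $[0,1]$ are truncated to it, which does not increase the error.

\subsubsection{Removing the Decay.}
The vector $\mu_\infty$ is the projection of $\mu$ onto $\ker Q$ along the image of $Q$. It is rational and computable in polynomial time. Put $v=\mu-\mu_\infty$. If $v=0$, the path is constant and already has the forms required below, so assume $v\ne0$.

Let the columns of $K$ be a longest linearly independent sequence $v,Qv,\dots,Q^{r-1}v$. Define the rational matrix $G$ by $QK=KG$, and let $\rho<0$ be the largest real part of an eigenvalue of $G$. Then $\mu_t-\mu_\infty=e^{\rho t}w(t)$, where $w(t)$ is the first column of $Ke^{(G-\rho I)t}$. One can compute $H\ge1$, with polynomially many bits, such that
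\begin{equation}\label{eq:H}
\|e^{(G-\rho I)t}\|\le H,\qquad 1/H\le\|w(t)\|\le H\qquad(0\le t\le T).
\end{equation}
The upper bounds follow from the Schur form estimate~\cite{vanloan}
\[\|e^{Gt}\|_2\le e^{\rho t}\sum_{k<r}(t\|G\|_F)^k/k!,\]
where $\|\cdot\|_F$ is the Frobenius norm. For the lower bound, take a rational left inverse $K'$ of $K$. Then $e^{\rho t}\le\|e^{Gt}\|=\|K'e^{Qt}K\|$, and the columns of $e^{Qt}K$ are $e^{\rho t}Q^iw(t)$ for $i<r$.

Consequently, suppose that $\tilde e$ approximates $e^{\rho t}$ with relative error at most $\delta/(8H)$, and that $\tilde w$ approximates $w(t)$ with absolute error at most $\delta/(8H)$. Then
\begin{equation}\label{eq:approx}
\|\mu_\infty+\tilde e\tilde w-\mu_t\|\le\tfrac\delta2\|\mu_t-\mu_\infty\|.
\end{equation}

\subsubsection{Part (a).}
For rational $t\le T$, such approximations are computable in polynomial time. For $\tilde w$, use a Taylor polynomial at a small time, followed by repeated squaring. There are polynomially many squarings, and by~(\ref{eq:H}) each loses polynomially many bits. For $\tilde e$, use a floating-point number with a binary exponent. Each coordinate of $\mu_\infty+\tilde e\tilde w$ can then be compared with a rational in polynomial time.

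Choose a rational $\Delta>0$ with $\Delta\|Q\|\le\delta/8$, such that all time constants of $\vp$ are integer multiples of $\Delta$. On each cell $[i\Delta,(i+1)\Delta)$, let $\nu$ be the approximation computed at $i\Delta$. For $t$ in this cell,
\[\|\mu_{i\Delta}-\mu_t\|\le(e^{\Delta\|Q\|}-1)\|\mu_t-\mu_\infty\|\le\tfrac\delta4\|\mu_t-\mu_\infty\|.\]
Together with~(\ref{eq:approx}), this shows that $\nu$ is a $\delta$-perturbation on $[0,T]$.

Whether $t_0=0,t_1,\dots,t_n$ witness a multiphase formula on $\nu$ depends only on the integer parts of the numbers $t_k/\Delta$ and on the order of their fractional parts. So a witness, if there is one, can be chosen among the multiples of $\Delta/(n+1)$. Guess it, and check universally each cell that meets one of the intervals in clause (2) of the semantics. This is a $\Sigma_2^p$ procedure. For $\Diamond^{\T}\Phi$ the universal check is not needed. A general path formula is evaluated with one parallel query for each multiphase subformula.

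\subsubsection{Part (b).}
Since $Q$ has size at most four and has the eigenvalue $0$, it has at most one pair of nonreal eigenvalues. Let their imaginary parts be $\pm\omega$, and take $\omega=1$ if there are none. Each coordinate of $w(t)$ is a sum of boundedly many terms $t^ke^{-\eta t}$ with $k\le3$ and $\eta\ge0$, multiplied by a constant and by $1$, $\cos\omega t$ or $\sin\omega t$. The constants are algebraic numbers of bounded degree and are computable in polynomial time.

Let $p$ be a sufficiently large polynomial in the input length. Choose a rational $P>0$ with $|\omega-2\pi/P|\le2^{-p}/T$, and write $t=P(m+x)$ with $m\in\Z$ and $0\le x<1$. Make the following replacements, each with error $O(2^{-p})$ and with rational coefficients and breakpoints.
\begin{itemize}
\item Replace $\cos\omega t$ and $\sin\omega t$ by Taylor polynomials of $\cos2\pi x$ and $\sin2\pi x$.
\item Replace $e^{-\eta t}$ by a Taylor polynomial of degree $O(p)$ until $\eta t$ is about $p$, and by $0$ afterwards.
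\end{itemize}
This defines $\tilde w$. Until $|\rho|t$ is about $p$, let $\tilde e$ be a polynomial of degree $O(p)$ that approximates $e^{\rho t}$ with relative error $2^{-p}$. Afterwards let $\tilde e=e^{\rho t}$. In that range $\|\tilde e\tilde w\|$ is smaller than every nonzero distance between a coordinate of $\mu_\infty$ and a threshold of $\vp$. So the atomic propositions there depend only on the signs of the coordinates of $\tilde w$.

By~(\ref{eq:approx}) we have obtained a $\delta$-perturbation. On it, the truth of each state formula at time $P(m+x)$ is a Boolean combination of polynomial inequalities in $(m,x)$, of polynomial size and degree. Rescale time so that $P=1$. We shall use the fact that quantifier elimination over the reals takes polynomial time when the total number of variables is fixed~\cite{bpr}. In particular, the integers satisfying such a formula with one free variable form a union of polynomially many ranges, which can be computed in polynomial time.

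Consider a multiphase formula with at most $n$ phases. Write $t_k=m_k+x_k$ as above, and let $a_k\le b_k$ be the endpoints of $\T_k$. Put $m_k'=m_{k-1}+\lfloor a_k\rfloor$. Clause (2) for phase $k$ is the conjunction of three conditions:
\begin{itemize}
\item[(I)] $\Phi_{k-1}$ holds on the part of the required interval in $[m_k',m_k'+2)$;
\item[(II)] it holds on the part in $[m_k,m_k+1)$;
\item[(III)] every integer $m$ with $m_k'+2\le m<m_k$ lies in the set $M_k$ of integers for which $\Phi_{k-1}$ holds throughout $[m,m+1)$.
\end{itemize}
Conditions (I) and (II) are first-order over the reals. Compute the maximal ranges of $M_k$. Condition (III) says that either $m_k\le m_k'+2$, or one of these ranges contains both $m_k'+2$ and $m_k-1$. Branch over these possibilities.

Branch also on $m_k-m_{k-1}$. One case is that it equals one of the boundedly many integers within distance $4$ of $a_k$ or $b_k$. Then we eliminate $m_k$ by substitution. The other case is $a_k+4<m_k-m_{k-1}<b_k-4$. Then clause (1) holds automatically, and $m_k>m_k'+2$. Condition (I) involves only $(m_{k-1},x_{k-1})$, condition (II) involves only $(m_k,x_k)$, and condition (III) bounds $m_{k-1}$ and $m_k$ separately.

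For fixed $n$ there are polynomially many branches. In each, the indices $0,1,\dots$ fall into consecutive blocks with one integer variable per block. Neighboring blocks are linked only by a range for the difference of their integer variables. In each block, include $t_0=0$ and clause (3) where they apply, and eliminate the boundedly many real variables. This leaves a union of polynomially many ranges for the block's integer variable. Propagate these sets from left to right, each time adding the permitted range of differences and intersecting with the next set. The branch has a solution exactly when the last set is nonempty.

Each multiphase subformula is thus evaluated in polynomial time, and hence so is $\vp$.\qed

\end{document}
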